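# Masked outliers and the bias of distance-based reweighted estimators in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the maximum asymptotic bias of location and scatter estimators that globally optimize a monotone criterion of the Mahalanobis distances and then take any number of reweighting steps, with arbitrary adaptive weights depending on those distances. The initial estimator may be the MVE, the MCD, or an S-, MM- or constrained M-estimator. Fix a contamination level $\varepsilon\in(0,1/2)$ and let the dimension $p$ tend to infinity. We construct a contaminated normal distribution at which all these procedures return the same location and shape. Their standardized squared error and condition number are $\exp\{(b+o(1))\sqrt{8p}\}$, where $b$ is the maximum bias of the univariate median. The exponent is sharp: Gervini's adaptive estimator attains it from an MVE start, though not from an MCD start. If the squared distances must also be within $\delta$ of the $\chi^2_p$ law, where $\delta\to0$ and $\log(1/\delta)=o(p^{1/3})$, the sharp exponent for such masked distributions is $2\log\{1/(1-\varepsilon)\}\sqrt{p/\log(1/\delta)}$.

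AMS subject classification: 62F35, 62H12.

Key words and phrases: adaptive reweighting, chi-square plot, masking, maximum bias, minimum volume ellipsoid.

## 1 Introduction

A robust multivariate analysis commonly starts by looking for an ellipsoid of small volume with respect to which most observations have small Mahalanobis distances. The minimum volume ellipsoid (MVE) and minimum covariance determinant (MCD) estimators of Rousseeuw [14] work this way. So do S-estimators [5, 12], constrained M-estimators [9] and MM-estimators [17]. The distances are then used a second time, to flag outliers and to weight a mean and covariance, as in Rousseeuw and van Zomeren [16].

Gervini [7] made the second stage adaptive. His cut-off comes from comparing the law of the squared distances with $\chi^2_p$, so that in the limit nothing is discarded at the normal model. He gave conditions under which the initial breakdown point is preserved, and his simulations for $p=3$ and $p=10$ showed essentially the same bias as with a fixed cut-off. It is natural to ask how much could be gained from a better initial criterion, better weights, more steps, or a check of the fit against $\chi^2_p$ such as those studied in [3].

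Some difficulties in high dimensions are known. Biases of particular estimators were computed by Yohai and Maronna [18] and Adrover and Yohai [2], and compared by simulation in [10]. Adrover [1] treated the minimax problem within the M-estimators of scatter. Rocke [12] showed that the usual S-estimators lose their ability to reject outliers as $p$ grows, and designed loss functions to counter this. Rocke and Woodruff [13] observed that shifted outliers are hard to separate from good data once the metric has been stretched towards them. The problem itself does not force a large bias: for small contamination levels, depth-based estimators have biases bounded independently of $p$ [4].

The closest result to ours concerns regression. Yohai and Zamar [19] introduced residual admissible estimators, whose absolute residuals cannot be made stochastically smaller, and showed that a least quantile estimator has minimax bias among them. We borrow their notion of admissibility. We know of no earlier lower bound for the corresponding multivariate class, with or without reweighting.

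In this paper one example serves for the whole class. For large $p$ it is a contaminated normal distribution under which every ball centered at the origin has more probability than any other ellipsoid of the same volume. All monotone criteria therefore select the same location and shape, and reweighting by distances never moves them. Yet the errors of this fit grow exponentially in $\sqrt p$. We find the exact constant in the exponent, both without restriction on the distances and when they must be nearly $\chi^2_p$. The results concern functionals, with $\varepsilon$ fixed and $p\to\infty$. Proofs are given in the Appendix.

## 2 The estimators

For a distribution $F$ on $\mathcal R^p$, a vector $t$ and a positive definite matrix $V$, let
$$d^2(x,t,V)=(x-t)'V^{-1}(x-t),\qquad G_{t,V}(u)=P_F\{d^2(X,t,V)\le u\}.$$
We ask only the following of an initial functional.

**(A)** If $F$ has a density and the functional takes the value $(t,V)$ at $F$, there is no $(t^*,V^*)$ with $\det V^*=\det V$ and $G_{t^*,V^*}(u)>G_{t,V}(u)$ for all $u>0$.

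Among pairs with a given determinant, the MVE minimizes a quantile of $G_{t,V}$ and the MCD a trimmed mean. S-, MM- and constrained M-functionals minimize the expectation of a nondecreasing, nonconstant function of the distance. A pair $(t^*,V^*)$ as in (A) would strictly lower each of these criteria. Hence all these functionals satisfy (A), whatever their coverage or loss function. Projection and depth estimators are not covered, nor are merely local optima.

A *distance procedure* produces a finite list of pairs $(t_j,V_j)$ and returns the last. Each pair is either the value of a functional satisfying (A) or has the form
$$t_j=\frac{E_F\{w_jX\}}{E_F\{w_j\}},\qquad V_j=a_j\frac{E_F\{w_j(X-t_j)(X-t_j)'\}}{E_F\{w_j\}},\tag{1}$$
where $a_j>0$ and the weight satisfies

**(R)** $w_j$ is a nonnegative measurable function of the distances $d(X,t_i,V_i)$, $i<j$.

The weight functions, the constants $a_j$ and the length of the list may depend on $F$ in any way. Thus a procedure may trim small distances as well as large ones, or compare the distances from several initial fits.

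Let $G_p$ and $g_p$ be the $\chi^2_p$ distribution function and density. Given $(t_0,V_0)$ and $\eta=\chi^2_{p,.975}$, put
$$\alpha(F)=\sup_{u\ge\eta}\{G_p(u)-G_{t_0,V_0}(u)\}^+,\qquad c(F)=G_{t_0,V_0}^{-1}(1-\alpha(F)).\tag{2}$$
The *adaptive estimator* of [7], with hard rejection, is (1) with $a_1=1$ and $w_1=I\{d^2(X,t_0,V_0)<c(F)\}$. When we start it from the MVE or the MCD, we use coverage $1/2$ and scale $V_0$ so that the median squared distance is $\chi^2_{p,.5}$.

Let $\mathcal V_\varepsilon(\mu,\Sigma)$ consist of the distributions $(1-\varepsilon)N_p(\mu,\Sigma)+\varepsilon H$, with $H$ arbitrary. As in the simulations of [7], we measure errors by
$$\mathrm{SE}=(t-\mu)'\Sigma^{-1}(t-\mu),\qquad \mathrm{CN}=\operatorname{cond}(\Sigma^{-1/2}V\Sigma^{-1/2}),$$
where cond is the ratio of the extreme eigenvalues. The maximum biases $B_t$ and $B_V$ are the suprema of SE and CN over all $(\mu,\Sigma)$ and all $F\in\mathcal V_\varepsilon(\mu,\Sigma)$. They are infinite if the procedure is undefined at some such $F$. Throughout, $\varepsilon\in(0,1/2)$ is fixed.

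## 3 Maximum bias

### 3.1 Masked distributions

We call $F$ *masked* if it has a density and satisfies the following two conditions.

**(M1)** Every ball centered at $0$ has strictly larger probability than any other ellipsoid of the same volume.

**(M2)** $E_F(X\mid\|X\|)=0$ and $E_F(XX'\mid\|X\|)=\|X\|^2\,\mathrm I/p$.

**Lemma 1** *At a masked distribution, every distance procedure that is defined returns $t=0$ and a multiple of $\mathrm I$.*

The standard normal distribution is masked. Our main theorem finds masked distributions in the neighborhood of a normal law that is very far from spherical. It also lets us prescribe the distribution function $G$ and density $g$ of $\|X\|^2$.

Let $q_\lambda(s)=\lambda g_p(\lambda s)$, and let $K$ be the distribution function with density
$$k(s)=\tfrac{15}{4}s^{1/2}(1+s)^{-7/2},\qquad s>0.$$
In the next conditions $\kappa\in(0,1/2)$ is fixed, while $g$, $\delta\in(0,1/2]$ and $1/2\le\lambda_-\le1<\lambda_+\le2$ may depend on $p$.

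**(G1)** $g=(1-\delta)\bar g+\delta k$, where $\bar g$ is a finite mixture of densities $q_\lambda$ with $\lambda\in[1/2,2]$, and $\log(1/\delta)=o(p^{1/3})$.

**(G2)** $(1-\varepsilon)q_{\lambda_-}(s)\le(1-2\kappa)g(s)$ for all $s>0$.

**(G3)** $(1-\varepsilon)G_p(\lambda_+u)\le(1-2\kappa)G(u)$ for all $u>0$.

**Theorem 1** *Assume (G1)–(G3), and suppose that $\sigma^2=(\lambda_-/\lambda_+)^p\le p^{-2}$. Put*
$$\mu=e_1/p,\qquad \Sigma=\lambda_-^{-1}\operatorname{diag}(\sigma^2,1,\dots,1).$$
*For all sufficiently large $p$ there is a masked $F\in\mathcal V_\varepsilon(\mu,\Sigma)$ under which $\|X\|^2$ has density $g$. Every distance procedure defined at $F$ has*
$$\mathrm{SE}\ge(2p^2\sigma^2)^{-1},\qquad\mathrm{CN}=\sigma^{-2}.$$

Condition (G2) leaves room for the good data at every radius. Condition (G3) says that the true ellipsoids do not beat the balls on the strength of the good data alone. Apart from the margin $\kappa$, it is necessary for (M1). The content of the theorem is that the outliers can then be placed so that no other ellipsoid beats them either.

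The outliers are gross ones. Their first coordinate has a density bounded by $O(\sqrt p)$, while that of the good data has standard deviation of order $\sigma$.

### 3.2 The minimax exponent

Let $\Phi$ be the standard normal distribution function and
$$b(\varepsilon)=\Phi^{-1}\left(\frac1{2(1-\varepsilon)}\right),$$
the maximum bias of the univariate median [8].

**Theorem 2** *As $p\to\infty$:*

1. *Uniformly over all distance procedures,*
$$\min\{\log B_t,\log B_V\}\ge\{b(\varepsilon)-o(1)\}\sqrt{8p}.$$
*For each large $p$, a single contaminated distribution gives this bound for all of them.*

2. *For the adaptive estimator started from the MVE, both $\log B_t$ and $\log B_V$ equal $\{b(\varepsilon)+o(1)\}\sqrt{8p}$.*

The order $\sqrt p$ has a simple explanation. Stretching one axis of the true ellipsoid by $\sigma^{-1}$ at constant volume raises the squared distances of the good data by about $\log\sigma^{-2}$. These distances have standard deviation $\sqrt{2p}$. A stretch that is exponential in $\sqrt p$ therefore loses only a fixed fraction of the probability, which the outliers can repay.

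No choice of criterion or weights within the class improves the leading term of the exponent achieved by the MVE followed by (2). The start does matter, however. The MCD is preferred in [7] for its rate of convergence and ease of computation, but it is known to be attracted by concentrated outliers [2, 11]. The adaptive step does not repair this.

**Theorem 3** *For the adaptive estimator started from the MCD,*
$$\min\{\log B_t,\log B_V\}\ge p\log\frac1{1-2\varepsilon}-O(\sqrt p).$$

**Remark.** The constants in our proofs are not optimized, and we give no explicit dimension from which Theorem 1 applies. In particular we make no numerical claim for the dimensions simulated in [7].

## 4 Bias under a chi-square fit

The example used for Theorem 2 has an excess of small distances, which a chi-square plot would reveal. One might hope that a fit can be trusted when all the estimators agree and the plot is also straight. The next theorem shows how much protection this gives. Put $\beta=\log\{1/(1-\varepsilon)\}$.

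**Theorem 4** *Let $\delta=\delta_p\to0$ with $\log(1/\delta)=o(p^{1/3})$. Consider all $(\mu,\Sigma)$ and all masked $F\in\mathcal V_\varepsilon(\mu,\Sigma)$ under which the law of $\|X\|^2$ is within $\delta$ of $\chi^2_p$. For the fit $(0,\mathrm I)$, the suprema of $\log\mathrm{SE}$ and of $\log\mathrm{CN}$ over this class both equal*
$$\{2\beta+o(1)\}\sqrt{\frac{p}{\log(1/\delta)}}.$$
*This holds for both the total variation and the Kolmogorov distance.*

For example, take $n=p^m$ observations with $m\geq1$ fixed, and $\delta=n^{-2}$. The joint law of their squared distances from $(0,\mathrm I)$ is within $1/n$ in total variation of that of $n$ independent $\chi^2_p$ variables. No test based on these distances has power exceeding its level by more than $1/n$. All distance procedures agree on location and shape, so at the population level a plot of one set of distances against another is exactly a line. Nevertheless both errors can exceed every power of $p$.

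## A Proofs

We repeatedly use the following elementary fact: for a density that is a nonincreasing function of the norm, a centered ball has the largest probability among sets of its volume. For a strictly decreasing function, the maximizer is unique up to null sets.

**Proof of Lemma 1** Let $(t,V)$ be the value of a functional satisfying (A), and put $v=(\det V)^{1/p}$. Suppose $(t,V)\ne(0,v\mathrm I)$. For every $u>0$, the ellipsoid $\{d^2(x,t,V)\le u\}$ differs from the ball $\{\|x\|^2\le vu\}$ and has the same volume. Then (M1) contradicts (A).

If all earlier pairs have the form $(0,v\mathrm I)$, a weight satisfying (R) is a function of $\|X\|$. By (M2), the pair (1) has the same form. □

**Proof of Theorem 1** The error bounds follow from Lemma 1 once $F$ is constructed. Below, $p$ is large and $C,c$ denote positive constants depending only on $\varepsilon$ and $\kappa$. All estimates are uniform in the radii and ellipsoids considered.

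*Step 1. Radial estimates.* Put
$$\Lambda=C_0\sqrt{p\log(p/\delta)},\qquad N=p/\Lambda,$$
with $C_0$ a large absolute constant. By (G1), $\Lambda=o(p)$, $N\le p/2$ and $\log(p/\delta)=o(N)$.

Stirling's formula gives
$$s\,q_\lambda(s)\le C\sqrt p\,\exp\{-\tfrac p2(v-1-\log v)\},\qquad v=\lambda s/p.$$
The quantity $v-1-\log v$ is at least $(v-1)^2/4$ on $[1/2,2]$ and at least $c(1+|\log v|)$ elsewhere. Hence, for $\lambda\in[1/2,2]$,
$$(p+s+1/s)^5q_\lambda(s)\le\delta k(s)\qquad\text{if }|\lambda s-p|>\Lambda.\tag{3}$$
We have $sq_\lambda'=(p-2-\lambda s)q_\lambda/2$ and $s|k'|\le3k$. Treating $|\lambda s-p|\le\Lambda$ and its complement separately, we obtain
$$s|g'|\le C\Lambda g,\qquad \delta k\le g\le Cp^3k,\qquad g(s)\le C\sqrt s,\tag{4}$$
and also $g(s)\le2\delta k(s)$ for $s\ge p^2$.

Let $\psi$ be the density of $\chi^2_{p-1}/\lambda_-$. Since $g_{p-1}(s)=g_p(s)E(\chi_{p-1})/\sqrt s$, we have $\psi(s)\le\{p/(\lambda_-s)\}^{1/2}q_{\lambda_-}(s)$. The same splitting and (G2) give
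$$(1-\varepsilon)\psi\le(1-2\kappa+o(1))g,\quad (1+p/s)\psi\le Cg,\quad(3+|p-\lambda_-s|)\psi\le C\Lambda g.\tag{5}$$

*Step 2. Construction.* Write $X=(X_1,Y)$ and $S=\|X\|^2$. We specify the joint density $f(x,s)$ of $(X_1,S)$, and take $Y/\|Y\|$ uniform and independent of $(X_1,S)$. Put
$$\xi=x\sqrt{p/s},\qquad J=(1-\xi^2/p)^+=(s-x^2)^+/s.$$

Let $\phi_0$ be the $N(1/p,\sigma^2/\lambda_-)$ density and $\bar\phi(x)=(1+x^2)e^{x^2/2}\phi_0(x)$. Then $\int\bar\phi\to1$ and $\int(|x|+x^2)\bar\phi\to0$. The measure $(1-\varepsilon)N_p(\mu,\Sigma)$ corresponds to
$$f_0(x,s)=(1-\varepsilon)\phi_0(x)\psi(s-x^2)=(1-\varepsilon)\phi_0(x)e^{\lambda_-x^2/2}\psi(s)J^{(p-3)/2}.$$
Where $J>0$,
$$s\,\partial_sf_0=(p-3-\lambda_-s+\lambda_-x^2)f_0/(2J).$$
Let $r_j(s)=\int\xi^jf_0\,dx$ for $j=0,1,2$. From (5) and $J^{(p-5)/2}\le J^4e^{-\xi^2/4}$ we get
$$r_0\le(1-\kappa)g,\qquad|r_1|+r_2=o(1)g,\qquad s|r_j'|\le C\Lambda g.\tag{6}$$

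Put $A^2=1+2/\kappa>4$. Let $\varphi_1,\varphi_2,\varphi_3$ be the probability densities in $\xi$ proportional to
$$J^4e^{-\xi^2/(2A^2)}I(\xi>0),\qquad J^4e^{-\xi^2/(2A^2)}I(\xi<0),\qquad J^4e^{-2\xi^2}.$$
Their means are $m,-m,0$, with $m\to A\sqrt{2/\pi}$. Their second moments are $v_1,v_1,v_3$, with $v_1\to A^2$ and $v_3\to1/4$. Define functions $f_1,f_2,f_3$ of $s$ by
$$f_1+f_2=\frac{g-r_2-v_3(g-r_0)}{v_1-v_3},\qquad f_1-f_2=-\frac{r_1}m,\qquad f_3=g-r_0-f_1-f_2.$$
By (6), $cg\le f_1+f_2\le\kappa g/2$. Consequently $cg\le f_i\le g$ and $s|f_i'|\le C\Lambda g$ for $i=1,2,3$. Set
$$f_*(x,s)=\sqrt{p/s}\,\sum_{i=1}^3f_i(s)\varphi_i(\xi),\qquad f=f_0+f_*.$$
For every $s>0$,
$$\int f\,dx=g(s),\qquad\int\xi f\,dx=0,\qquad\int\xi^2f\,dx=g(s).\tag{7}$$
Thus $F$ has a density and belongs to $\mathcal V_\varepsilon(\mu,\Sigma)$, and $S$ has density $g$. Condition (M2) follows from (7) and the symmetry in $Y$. The formulas above also give
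$$
\begin{aligned}
f&\le Cg(s)J^4e^{-c\xi^2}\{\sqrt{p/s}+\bar\phi(x)\},\\
s|\partial_sf|&\le C\Lambda g(s)e^{-c\xi^2}\{\sqrt{p/s}+\bar\phi(x)\},
\end{aligned}\tag{8}
$$
and
$$c\,g(s)\sqrt{p/s}\;I(|\xi|\le2)\le f_*\le Cg(s)\sqrt{p/s}.\tag{9}$$
It remains to prove (M1).

*Step 3. Reduction to ellipsoids of revolution.* For fixed $x\ne0$, the density of the contamination at $(x,y)\in\mathcal R^p$ is proportional to
$$(s-x^2)^{-(p-11)/2}s^{-9/2}Q(s),\qquad Q=\sum_if_i(s)\varphi_i(\xi)/J^4.$$
Since the $f_i$ are comparable and $\xi^2e^{-2\xi^2}\le Ce^{-\xi^2/(2A^2)}$,
$$sQ'/Q\le C\Lambda+\xi^2/(2A^2)\le C\Lambda+p/8.$$
The first factor contributes at most $-(p-11)/2$ to the derivative of the log density in $\log s$. So this density decreases in $\|y\|$. The normal component decreases strictly.

Given an ellipsoid, replace each section at fixed $x$ by the centered ball in $\mathcal R^{p-1}$ of equal volume. The result is an ellipsoid of revolution about the first axis, with the same volume. Its probability is strictly larger unless nothing has changed. It therefore suffices to compare $\mathcal B=\{S\le u\}$, for arbitrary $u>0$, with
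$$\mathcal E=\{(x-t)^2/a^2+\|y\|^2/\gamma\le u\},\qquad a^2\gamma^{p-1}=1,\quad(t,a)\ne(0,1).$$

*Step 4. Coordinates near the boundary of $\mathcal B$.* Put
$$\zeta=X_1\sqrt{p/u},\quad Z=p(S/u-1),\quad\tau=t\sqrt{p/u},\quad\omega=\gamma^p,\quad\ell=p(\gamma-1).$$
Then $\mathcal B=\{Z\le0\}$ and $\mathcal E=\{Z\le-D(\zeta)\}$, where
$$D(\zeta)=\omega(\zeta-\tau)^2-\zeta^2-\ell.$$

Let $h(\zeta,z)$ be the density of $(\zeta,Z)$, and put $h_0=ug(u)/p$. For $|z|\le N$, (4) shows that $g(u(1+z/p))/g(u)$ lies between two positive constants. Hence (8) and (9) yield, for $|z|\le N$,
$$c\,h_0I(|\zeta|\le1)\le h\le h_0\Omega(\zeta),\qquad|\partial_zh|\le h_0\Omega(\zeta)/N.\tag{10}$$
Here
$$\Omega(\zeta)=Ce^{-c\zeta^2}\{1+\sqrt{u/p}\,\bar\phi(\zeta\sqrt{u/p})\},\qquad\int(1+\zeta^4)\Omega\,d\zeta\le C.$$
Since $\log\omega\le\ell\le2(\sqrt\omega-1)$, (7) gives
$$\int D(\zeta)h(\zeta,0)\,d\zeta=h_0(\omega\tau^2+\omega-1-\ell)\ge h_0\theta^2,\tag{11}$$
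where $\theta^2=\omega\tau^2+(\sqrt\omega-1)^2>0$.

To control the part of $\mathcal E$ far outside $\mathcal B$, we claim that
$$E\left[(1+\zeta^4)\,I(N<Z\le\zeta^2+N/2)\right]\le Ch_0.\tag{12}$$
By (8), for $v\ge0$,
$$E\left[(1+\xi^4)I(\xi^2\ge v)\mid S\right]\le Ce^{-cv}\{(1-v/p)^+\}^4.$$

Suppose first that $Z=z\in(N,p]$. The event in (12) forces $\xi^2\ge z/4$, and $\zeta^2\le2\xi^2$. By (4), the density of $Z$ is at most $h_0e^{Cz/N}$. This range contributes at most
$$Ch_0\int_N^pe^{Cz/N-cz}dz\le Ch_0.$$

If $Z>p$, then $S>2u$ and the event forces $\|Y\|^2\le3u/2$. Thus $J\le3u/(2S)\le3/4$, which has conditional probability at most $Ce^{-cp}(u/S)^4$. Also $1+\zeta^4\le2p^2(S/u)^2$. By (4), $g(s)\le Cp^3\delta^{-1}g(u)\sqrt{s/u}$ for $s\ge u$. This range contributes at most
$$Cp^5\delta^{-1}e^{-cp}g(u)\int_{2u}^\infty(u/s)^{3/2}ds=o(h_0).$$
This proves (12).

*Step 5. Comparison of $\mathcal B$ and $\mathcal E$.* Let $M$ be a large constant, to be fixed in the second of three cases.

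*Case 1: $1/M\le\omega\le M$ and $\omega\tau^2\le M$.* Here $|D(\zeta)|\le C_M\theta(1+\zeta^2)$ and $\ell\le N/2$. Let $D_N$ be $D$ truncated to $[-N,N]$. With oriented inner integrals,
$$P(\mathcal B)-P(\mathcal E)\ge\int\!\!\int_{-D_N(\zeta)}^0h\,dz\,d\zeta-P\{N<Z\le-D(\zeta)\}.$$
By (10), (11) and $|D-D_N|\le D^2/N$, the double integral is at least $h_0\theta^2(1-C_M/N)$. On the last event we have $Z\le\zeta^2+N/2$ and
$$1\le D^2/N^2\le C_M\theta^2(1+\zeta^4)/N^2.$$
By (12), its probability is at most $C_Mh_0\theta^2/N^2$. Hence $P(\mathcal B)>P(\mathcal E)$ for large $p$.

*Case 2: $\omega\le(p/\delta)^{10}$, and Case 1 does not apply.* Now $\ell^+\le2\log^+\omega=o(N)$. Since $-D\le\zeta^2+\ell$, (10) and (12) give
$$P(\mathcal E\setminus\mathcal B)\le Ch_0(1+\ell^+).$$
Consider the interval where $1/2\le|\zeta|\le1$ and $\zeta$ has sign opposite to $\tau$, taking either sign if $\tau=0$. On it,
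$$D\ge D_0:=\omega/4+\omega\tau^2-1-\ell.$$
Therefore (10) gives
$$P(\mathcal B\setminus\mathcal E)\ge c\,h_0\min\{N,D_0\}.$$
We have $N/(1+\ell^+)\to\infty$. For large $p$, the ratio $D_0/(1+\ell^+)$ exceeds any prescribed constant once $M$ is large enough:

- If $\omega>M$, use $\ell\le2\log\omega$.
- If $\omega<1/M$, use $-\ell\ge p(1-M^{-1/p})\ge\frac12\log M$.
- Otherwise $\omega\tau^2>M$ and $\ell\le2\log M$.

Fixing $M$ accordingly, in terms of $\varepsilon$ and $\kappa$ only, gives $P(\mathcal B)>P(\mathcal E)$.

*Case 3: $\omega>(p/\delta)^{10}$.* The ellipsoid lies in a slab of width $2a\sqrt u$, and
$$a\le a\gamma=\omega^{-(p-3)/(2p)}\le(\delta/p)^4.$$

Suppose $u\le p^2$. Since $\det\Sigma=\lambda_+^{-p}$, the normal component gives any set with the volume of $\mathcal B$ mass at most $(1-\varepsilon)G_p(\lambda_+u)$. By (G3), this is at most $(1-2\kappa)G(u)$.

In the $(x,s)$ plane, $\mathcal E$ has area at most $2a\gamma u^{3/2}$. By (4) and (9), $f_*\le C\sqrt p$. On the other hand,
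$$G(u)\ge\delta K(u)\ge c\,\delta p^{-3}u^{3/2}.$$
So the contamination gives $\mathcal E$ mass at most $Cp^{7/2}\delta^{-1}a\gamma\,G(u)=o(G(u))$. Thus $P(\mathcal E)<G(u)=P(\mathcal B)$.

Finally suppose $u>p^2$. For $s\ge u/p$, the integral of $f_*(\cdot,s)$ over the slab is at most $Cpa\,g(s)\le\kappa g(s)/2$. Its total integral is at least $\kappa g(s)$. Since $1-K(s)\asymp s^{-2}$ for $s\ge1$,
$$1-P(\mathcal E)\ge\frac\kappa2\{1-G(u/p)\}\ge c\,\delta p^2u^{-2}.$$
But $1-P(\mathcal B)\le2\delta\{1-K(u)\}\le C\delta u^{-2}$. Again $P(\mathcal E)<P(\mathcal B)$, and (M1) is proved. □

**Proof of Theorem 2** For part 1, fix $0<\varepsilon'<\varepsilon$ and $0<\Delta<2b(\varepsilon')$. Take
$$\delta=\varepsilon',\quad\bar g=g_p,\quad\lambda_-=1,\quad\lambda_+=1+\Delta\sqrt{2/p},\quad1-2\kappa=\frac{1-\varepsilon}{1-\varepsilon'}.$$
Conditions (G1) and (G2) are immediate, and (G3) becomes
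$$(1-\varepsilon')\{G_p(\lambda_+u)-G_p(u)\}\le\varepsilon'K(u).\tag{13}$$
By the central limit theorem,
$$\sup_u\{G_p(\lambda_+u)-G_p(u)\}\to2\Phi(\Delta/2)-1<\frac{\varepsilon'}{1-\varepsilon'}.$$
Since $K(p/4)\to1$, (13) holds for $u\ge p/4$ when $p$ is large. For $1\le u\le p/4$, its left side tends to zero uniformly and its right side is at least $\varepsilon'K(1)$. For $u\le1$, use $G_p(2u)\le u^{p/2}/\Gamma(p/2+1)$ and $K(u)\ge cu^{3/2}$.

Theorem 1 now applies, with $\log\sigma^{-2}=p\log\lambda_+\sim\Delta\sqrt{2p}$. Letting $\varepsilon'\uparrow\varepsilon$ and $\Delta\uparrow2b(\varepsilon)$ slowly with $p$ proves part 1.

For part 2 only the upper bound remains. By equivariance, take $\mu=0$ and $\Sigma=\mathrm I$. Write $b=b(\varepsilon)$, and put
$$u_+=G_p^{-1}(\Phi(b)),\qquad u_-=G_{p-1}^{-1}(\Phi(-b)),$$
so that $u_\pm=p\pm b\sqrt{2p}+o(\sqrt p)$.

The centered ball of squared radius $u_+$ has $F$-probability at least $1/2$. Hence the product of the squared semiaxes of the MVE is at most $u_+^p$. The MVE has normal probability at least $(1/2-\varepsilon)/(1-\varepsilon)=\Phi(-b)$. So does its projection along its longest axis, in dimension $p-1$. The product of the other squared semiaxes is therefore at least $u_-^{p-1}$. The longest semiaxis $a$ thus satisfies
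$$a^2\le u_+^p/u_-^{p-1}=\exp\{(b+o(1))\sqrt{8p}\}.\tag{14}$$
For large $p$ the MVE meets the centered ball of radius $\sqrt{2p}$, so $\|t_0\|\le a+\sqrt{2p}$. Its shortest semiaxis is bounded below, because its normal probability is. These bounds confine the competing ellipsoids to a compact set, so an MVE exists.

For the reweighting step we use an inequality from the proof of Theorem 2 in [7]. The function $G_{t_0,V_0}$ is strictly increasing and $\alpha(F)\le1-G_{t_0,V_0}(\eta)$, so $c(F)\ge\eta$. Thus $w_1=1$ on the MVE. For $v\ge\eta$, (2) gives $P\{v<d^2<c(F)\}\le1-G_p(v)$. Integration yields $E(w_1d^2)\le\eta+p$, whence
$$\|t_1-t_0\|^2+\operatorname{tr}V_1\le2(\eta+p)a^2/\chi^2_{p,.5}\le Ca^2.$$

The retained part of the normal component has mass at least $m_0=1/2-\varepsilon$. A slab of width $m_0$ has normal probability below $m_0/2$. Hence every eigenvalue of $V_1$ is at least $m_0^3/8$. It follows that SE and CN are at most $C(a^2+p)$, and (14) completes the proof. □

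**Proof of Theorem 3** Let $F$ be $(1-\varepsilon)N_p(0,\mathrm I)$ plus an atom of mass $\varepsilon$ at $Re_1$, where
$$R^2=(1-2\varepsilon)^{-p}e^{-3\sqrt p}.$$
The MCD minimizes the covariance determinant over probability measures $P\le2F$. One candidate is $(1-2\varepsilon)N_p(0,\mathrm I)$ plus mass $2\varepsilon$ at the atom. For large $p$ its determinant is
$$(1-2\varepsilon)^p(1+2\varepsilon R^2)\le e^{-3\sqrt p}.$$

A candidate that omits the atom has density at most twice the standard normal density. Hence $E_P\|X\|^2\ge p-2\sqrt{2p}$, and its entropy is at least
$$\tfrac p2\log(2\pi)+\tfrac12E_P\|X\|^2-\log2.$$
Normal laws maximize entropy for a given covariance, so its log determinant is at least $-2\sqrt{2p}-2\log2$. This exceeds $-3\sqrt p$ for large $p$. An optimal $P$ must therefore charge the atom.

We next use the concentration argument of [15]. Let $(t,V)$ be the mean and covariance of an optimal $P$. If the distance of the atom exceeded the median distance under $F$, some $P^*\le2F$ would have $E_{P^*}d^2(X,t,V)<p$. Its covariance $V^*$ would satisfy $\operatorname{tr}(V^{-1}V^*)<p$, and hence $\det V^*<\det V$, a contradiction.

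Since $c(F)\ge\eta$, the adaptive step retains the atom and normal mass at least $1/2-\varepsilon$. The first coordinate of $t_1$ is then at least $\varepsilon R-1$. The first diagonal entry of $V_1$ is at least $cR^2$, and the second is at most $2$. Both errors are at least $cR^2$. □

**Proof of Theorem 4** It suffices to prove the lower bound for total variation and the upper bound for Kolmogorov distance. Write $L=\log(1/\delta)$ and fix $\nu\in(0,1)$.

For the lower bound put
$$h=2\sqrt{L/p},\qquad r=\frac{(1-\nu)\beta}{2L},\qquad\lambda_\pm=1\pm rh,$$
and
$$g=(1-3\delta)g_p+\delta q_{1-h}+\delta q_{1+h}+\delta k.$$
This density satisfies (G1) and is within $3\delta$ of $\chi^2_p$ in total variation. Since $q_\lambda=\lambda^{p/2}e^{-(\lambda-1)s/2}g_p$,
$$q_{\lambda_\pm}=\left\{\frac{1\pm rh}{(1\pm h)^r}\right\}^{p/2}\delta^{-r}\,g_p^{1-r}(\delta q_{1\pm h})^r.$$
The logarithm of the constant in front is at most
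$$\frac{rp}2\{\pm h-\log(1\pm h)\}+rL=(1-\nu)\beta+o(1).$$
Also $g_p^{1-r}(\delta q_{1\pm h})^r\le g/(1-3\delta)$. Therefore
$$(1-\varepsilon)q_{\lambda_\pm}\le\{e^{-\nu\beta}+o(1)\}g,$$
which gives (G2) and (G3) with a fixed $\kappa>0$. Theorem 1 applies with
$$\log\sigma^{-2}\ge2prh=2(1-\nu)\beta\sqrt{p/L},$$
and this is of larger order than $\log p$. Replace $\delta$ by $\delta/3$ and let $\nu\downarrow0$.

For the upper bound take any sequence of triples $(\mu,\Sigma,F)$ in the class. Let $G$ be the distribution function of $\|X\|^2$, and let $s_0$ be the smallest eigenvalue of $\Sigma$. Now define
$$\lambda_+=(\det\Sigma)^{-1/p},\qquad\lambda_-=(\det\Sigma/s_0)^{-1/(p-1)}.$$
The ellipsoid $\{d^2(x,\mu,\Sigma)\le\lambda_+u\}$ has the volume of $\{\|x\|^2\le u\}$. By (M1),
$$(1-\varepsilon)G_p(\lambda_+u)\le G(u)\le G_p(u)+\delta.\tag{15}$$
Projecting along an eigenvector for $s_0$ shows that the ball has $N_p(\mu,\Sigma)$-probability at most $G_{p-1}(\lambda_-u)$. Hence
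$$(1-\varepsilon)\{1-G_{p-1}(\lambda_-u)\}\le1-G(u)\le1-G_p(u)+\delta.\tag{16}$$

By Cramér's theorem [6, Section XVI.7], both $G_p(p-z\sqrt{2p})$ and $1-G_p(p+z\sqrt{2p})$ are asymptotically equivalent to $\Phi(-z)$ when $0\le z=o(p^{1/6})$. Take $z=(1-\nu)\sqrt{2L}$, so that $\delta=o(\Phi(-z))$.

Suppose that $\lambda_+\ge1+y/\sqrt{pL}$ along a subsequence, for a fixed $y>0$. At $u=p-z\sqrt{2p}$,
$$\frac{G_p(\lambda_+u)}{G_p(u)+\delta}\ge(1+o(1))\frac{\Phi\left(-z+(y+o(1))/\sqrt{2L}\right)}{\Phi(-z)}\to e^{(1-\nu)y}.$$
So (15) forces $(1-\nu)y\le\beta$. As $\nu$ is arbitrary,
$$\lambda_+\le1+(\beta+o(1))/\sqrt{pL}.$$
The same argument applied to (16) at $u=p+z\sqrt{2p}$ gives
$$\lambda_-\ge1-(\beta+o(1))/\sqrt{pL}.$$
Here the change from $p$ to $p-1$ shifts $z$ by $O(p^{-1/2})$ and does not affect the limit. Consequently
$$\log(1/s_0)=p\log\lambda_+-(p-1)\log\lambda_-\le\{2\beta+o(1)\}\sqrt{p/L}.$$

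Finally, $G(2p)\to1$, so the ball $\{\|x\|^2\le2p\}$ has $N_p(\mu,\Sigma)$-probability tending to one. For large $p$ it must contain $\mu$, and the largest eigenvalue of $\Sigma$ must be at most $Cp$. Thus SE and CN are at most $Cp/s_0$, which proves the upper bound. □

## References

[1] J. G. Adrover, Minimax bias-robust estimation of the dispersion matrix of a multivariate distribution, *Ann. Statist.* **26** (1998), 2301-2320.

[2] J. Adrover, V. J. Yohai, Projection estimates of multivariate location, *Ann. Statist.* **30** (2002), 1760-1781.

[3] A. Cerioli, A. Farcomeni, M. Riani, Robust distances for outlier-free goodness-of-fit testing, *Comput. Statist. Data Anal.* **65** (2013), 29-45.

[4] M. Chen, C. Gao, Z. Ren, Robust covariance and scatter matrix estimation under Huber's contamination model, *Ann. Statist.* **46** (2018), 1932-1960.

[5] P. L. Davies, Asymptotic behaviour of S-estimates of multivariate location parameters and dispersion matrices, *Ann. Statist.* **15** (1987), 1269-1292.

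[6] W. Feller, "An Introduction to Probability Theory and Its Applications," Vol. II, 2nd ed., Wiley, New York, 1971.

[7] D. Gervini, A robust and efficient adaptive reweighted estimator of multivariate location and scatter, *J. Multivariate Anal.* **84** (2003), 116-144.

[8] P. J. Huber, Robust estimation of a location parameter, *Ann. Math. Statist.* **35** (1964), 73-101.

[9] J. T. Kent, D. E. Tyler, Constrained M-estimation for multivariate location and scatter, *Ann. Statist.* **24** (1996), 1346-1370.

[10] R. A. Maronna, V. J. Yohai, Robust and efficient estimation of high dimensional scatter and location, arXiv:1504.03389, 2015.

[11] D. Peña, F. J. Prieto, Multivariate outlier detection and robust covariance matrix estimation, *Technometrics* **43** (2001), 286-310.

[12] D. M. Rocke, Robustness properties of S-estimators of multivariate location and shape in high dimension, *Ann. Statist.* **24** (1996), 1327-1345.

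[13] D. M. Rocke, D. L. Woodruff, Identification of outliers in multivariate data, *J. Amer. Statist. Assoc.* **91** (1996), 1047-1061.

[14] P. J. Rousseeuw, Multivariate estimation with high breakdown point, *in* "Mathematical Statistics and Applications, Vol. B," pp. 283-297, Reidel, Dordrecht, 1985.

[15] P. J. Rousseeuw, K. van Driessen, A fast algorithm for the minimum covariance determinant estimator, *Technometrics* **41** (1999), 212-223.

[16] P. J. Rousseeuw, B. C. van Zomeren, Unmasking multivariate outliers and leverage points, *J. Amer. Statist. Assoc.* **85** (1990), 633-639.

[17] K. S. Tatsuoka, D. E. Tyler, On the uniqueness of S-functionals and M-functionals under nonelliptical distributions, *Ann. Statist.* **28** (2000), 1219-1243.

[18] V. J. Yohai, R. A. Maronna, The maximum bias of robust covariances, *Comm. Statist. Theory Methods* **19** (1990), 3925-3933.

[19] V. J. Yohai, R. H. Zamar, A minimax-bias property of the least α-quantile estimates, *Ann. Statist.* **21** (1993), 1824-1842.
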